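\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\makebox[7ex][l]{\it Proof:\/}}{\hfill{\it Q.E.D.}\par\vspace{1ex}}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\LARGE \bf
A Two-Thirds Power Law for the Delay Margin of \\
Single-Input Exact-Memory Control \\
with a Real Unstable Pole
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
An unstable pole limits the input delay that a fixed linear controller can tolerate.
This paper determines how that limit depends on the bound $r$ on the delay derivative, for the exact-memory controllers used in synthesis with integral quadratic constraints (IQCs).
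These controllers contain one copy of the plant delay, and their gains do not depend on the delay.
For a single-input LPV plant that has a real pole $p>0$ at some frozen parameter value, we prove that no such controller, of any order, has delay margin above $(2-c\min\{r,1\}^{2/3})/p$.
Here $c>0$ is an absolute constant, which we do not compute.
The obstruction is parametric resonance with one explicit periodic delay.
The exponent is sharp: for stabilizable and detectable single-input LTI plants whose only unstable mode is $p$, explicit controllers tolerate every delay bound below $(2-3r^{2/3})/p$.
For these plants, delay variation therefore lowers the Middleton--Miller margin $2/p$ by an amount of exact order $r^{2/3}/p$ as $r\to0$.
\end{abstract}

\section{Introduction}
\label{Sec.Intro}

Actuation delays caused by transport or communication are rarely constant. They are usually described by a bound $\bar\tau$ on their size and a bound $r$ on their derivative. Integral quadratic constraints (IQCs) \cite{MegR} convert these two numbers into tractable stability tests \cite{KaoL,KaoR,PfiS}. For synthesis, Yuan and Wu \cite{YuaW} showed that output-feedback design becomes convex when the controller contains a copy of the input delay, and Wu \cite{Wu} extended this \emph{exact-memory} design to linear parameter-varying (LPV) plants. It is remarked in \cite{Wu} that better multipliers give better designs. This paper asks how far that process can go, that is, which pairs $(\bar\tau,r)$ the controller structure itself can tolerate.

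Earlier work on achievable delay margins is of two kinds. The first proves impossibility for constant delays. Middleton and Miller \cite{MidM} showed that a real pole $p>0$ limits the delay margin of every linear time-invariant (LTI) controller to $2/p$, and that this is tight for minimum-phase plants with no other unstable pole. Bounds for other pole configurations were refined in \cite{JuZ}. Periodic controllers escape the limitation \cite{MilD}. The second kind gives sufficient conditions. Qi, Zhu and Chen \cite{QiZC} combined small-gain arguments with analytic interpolation, for both constant and time-varying delays. Ringh, Karlsson and Lindquist \cite{RinKL} sharpened this approach for constant delays. A recent synthesis method for time-varying delays is given in \cite{TalTSP}.

These results do not determine the price of delay variation. A particular system can be stable for every frozen delay and unstable for a varying one \cite{Lou}, but a better controller might avoid this. An impossibility proof has to cover controllers of unbounded order, whose frequency responses can have arbitrarily fine structure. We know of no published upper bound that improves on $2/p$ by using a slow variation of the delay.

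Let $\tau^*(r)$ be the supremum of the delay bounds that exact-memory controllers can tolerate at rate $r$. Throughout, the plant has one control input and, as in \cite{Wu}, the controller gains are scheduled on the plant parameter and not on the delay. We prove the following.

\begin{itemize}
\item
If the plant has a real pole $p>0$ at some frozen parameter value, then $p\tau^*(r)\le 2-c\min\{r,1\}^{2/3}$ for an absolute constant $c>0$ (Theorem \ref{Thm.Upper}). The bound concerns actual stability, so no choice of multipliers, Lyapunov functions or controller order can overcome it. It also covers ordinary LTI controllers, and so strictly improves the bound $2/p$ for every $r>0$.
\item
If the plant is LTI, stabilizable and detectable, and $p$ is its only unstable mode, then $p\tau^*(r)\ge 2-3r^{2/3}$, wherever the plant zeros lie (Theorem \ref{Thm.Lower}). Hence the exponent $2/3$ is exact. The controller has at most two more states than the plant.
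\item
For these LTI plants and $0<r\le3^{-3/2}$, the dissipation inequality of \cite{Wu} certifies $p\bar\tau=2-3r^{2/3}$ with one suitable multiplier. The two multipliers used in \cite{Wu} cannot certify $p\bar\tau\ge1.69$ at any rate (Section \ref{Sec.Ex}).
\end{itemize}

The exponent can be explained informally. Suppose that a controller comes within a relative distance $\delta$ of the margin $2/p$. We show that, above frequencies of order $\sqrt\delta$, the loop is then close to one particular lossless system. The slowest mode of that system is an oscillator whose stiffness is proportional to $2/p-\tau$. Resonance at frequency $\Omega$ requires a delay modulation of amplitude about $\Omega^2$, and hence of rate about $\Omega^3$. Stability therefore forces $\sqrt\delta\gtrsim r^{1/3}$.

{\bf Notation}.
$\mathbf{RH}_\infty$ is the set of stable, proper, real rational functions. The norm of $L_2=L_2[0,\infty)$ is $\|\cdot\|$, and elements of $L_2$ are extended by zero to negative times. The space $H^1_0$ consists of the locally absolutely continuous $u$ with $u(0)=0$ and $\|u\|_1^2:=\|u\|^2+\|\dot u\|^2<\infty$. A stable transfer function also denotes its convolution operator.

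Section \ref{Sec.Prob} defines the margin. Section \ref{Sec.Main} proves the upper bound and constructs the matching controller. Section \ref{Sec.Ex} compares the results with the design conditions of \cite{Wu}, and Section \ref{Sec.Con} lists what remains open.

\section{Problem Formulation}
\label{Sec.Prob}

The admissible delays are the Lipschitz functions in
\[
\mathcal T_{\bar\tau,r}=\{\tau:\mathbf R_+\to[0,\bar\tau],\ |\dot\tau|\le r\}.
\]
Write $(\mathcal D_\tau u)(t)=u(t-\tau(t))$ and $\mathcal S_\tau=I-\mathcal D_\tau$. The plant is that of \cite{Wu}, with a scalar control input $u$:
\begin{align}
\label{Plant}
\begin{bmatrix}\dot x_p\\ e\\ y\end{bmatrix}
=\begin{bmatrix}
A_p(\rho)&B_{p1}(\rho)&B_{p2}(\rho)\\
C_{p1}(\rho)&D_{p11}(\rho)&D_{p12}(\rho)\\
C_{p2}(\rho)&D_{p21}(\rho)&0
\end{bmatrix}
\begin{bmatrix}x_p\\ d\\ \mathcal D_\tau u\end{bmatrix}.
\end{align}
The state $x_p\in\mathbf R^{n_p}$, the disturbance $d$, the controlled output $e$ and the measurement $y$ have arbitrary finite dimensions. An \emph{exact-memory controller} is a system of any finite order of the form
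\begin{align}
\label{Ctrl}
\begin{bmatrix}\dot x_c\\ u\end{bmatrix}
=\begin{bmatrix}A_c&B_{c1}&B_{c2}\\ C_c&D_{c1}&D_{c2}\end{bmatrix}
\begin{bmatrix}x_c\\ y\\ w\end{bmatrix},
\qquad w=\mathcal S_\tau u .
\end{align}
Its gains may be arbitrary functions of $(\rho,\dot\rho)$. We require $D_{c2}\ne1$, so that the second equation can be solved for $u(t)$. Memoryless controllers are the case $B_{c2}=0$, $D_{c2}=0$.

\begin{definition}
\label{Def.Margin}
The closed loop is \emph{stable} for given trajectories $\rho$ and $\tau$ if, when $d=0$, every solution with $u$ piecewise continuous on $[-\bar\tau,\infty)$ satisfies $(x_p(t),x_c(t))\to0$. The \emph{achievable delay margin} $\tau^*(r)$ is the supremum of all $\bar\tau$ for which one controller (\ref{Ctrl}) makes the loop stable for all admissible $\rho$ and all $\tau\in\mathcal T_{\bar\tau,r}$.
\end{definition}

The upper bound uses the first of the following assumptions, and the construction uses the second.

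\begin{assumption}
\label{Ass1}
Some constant trajectory $\rho\equiv\rho_0$ is admissible, and $A_p(\rho_0)$ has a real eigenvalue $p>0$.
\end{assumption}

\begin{assumption}
\label{Ass2}
The plant is LTI, and $(A_p,B_{p2},C_{p2})$ is stabilizable and detectable. The matrix $A_p$ has a simple eigenvalue $p>0$, and its other eigenvalues have negative real parts.
\end{assumption}

Rescaling time changes neither $p\bar\tau$ nor $r$, so we may normalize either $\bar\tau$ or $p$. For $\rho\equiv\rho_0$ and $d=0$, the closed loop with state $x=(x_p,x_c)$ is
\begin{align}
\label{CL}
\dot x=A_{cl}x+B_{cl}w,\qquad u=C_{cl}x+D_{c2}w,\qquad w=\mathcal S_\tau u .
\end{align}
Let $T(s)=D_{c2}+C_{cl}(sI-A_{cl})^{-1}B_{cl}$. The usual interpolation constraint at $p$ survives the addition of the delay loop.

\begin{lemma}
\label{Lem.Interp}
Under Assumption \ref{Ass1}, suppose that (\ref{CL}) is stable for every constant delay in $[0,\bar\tau]$. Then $A_{cl}$ is Hurwitz, $T(p)=1$, $B_{cl}\neq0$, and
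\begin{align}
\label{NoRoot}
T(s)(1-e^{-s\tau})\ne1\qquad(\Re s\ge0,\ 0\le\tau\le\bar\tau).
\end{align}
\end{lemma}

\begin{proof}
The delay $\tau=0$ shows that $A_{cl}$ is Hurwitz. Let $v^TA_p=pv^T$ with $v\ne0$. Then $v^TB_{p2}\ne0$, since otherwise $p$ would be an eigenvalue of $A_{cl}$. The plant component $x_p$ of $(pI-A_{cl})^{-1}B_{cl}$ satisfies $(pI-A_p)x_p=B_{p2}(T(p)-1)$. Multiplying by $v^T$ gives $T(p)=1$. As $T(\infty)\ne1$, we have $B_{cl}\ne0$. If (\ref{NoRoot}) failed at $s$, then $w=e^{st}$, $u=T(s)e^{st}$, $x=(sI-A_{cl})^{-1}B_{cl}e^{st}$ would solve (\ref{CL}), and its real or imaginary part would not decay.
\end{proof}

\section{Delay Margin of Output Feedback Control}
\label{Sec.Main}

\subsection{A Limitation for Controllers of Any Order}

\begin{theorem}
\label{Thm.Upper}
There is an absolute constant $c>0$ with the following property. For all $\bar\tau,r>0$ there is a smooth periodic delay $\tau_\circ\in\mathcal T_{\bar\tau,r}$, depending only on $\bar\tau$ and $r$, such that if the plant (\ref{Plant}) satisfies Assumption \ref{Ass1} and
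\[
p\bar\tau\ge2-c\min\{r,1\}^{2/3},
\]
then no controller (\ref{Ctrl}) makes (\ref{CL}) stable both for $\tau_\circ$ and for all constant delays in $[0,\bar\tau]$. In particular, $p\tau^*(r)\le2-c\min\{r,1\}^{2/3}$.
\end{theorem}

In this subsection we normalize $\bar\tau=2$ and put
\[
\delta=1-p,\qquad G(s)=2T(s)-1,\qquad F(s)=\frac1s-G(s).
\]
The proof rests on two lemmas. The first shows that $G$ must be close to $1/s$ when $\delta$ is small, with estimates that do not depend on the controller order.

\begin{lemma}
\label{Lem.Rigid}
Under the hypotheses of Lemma \ref{Lem.Interp} with $\bar\tau=2$, we have $\delta>0$ and $D_{c2}\le1/2$. If $\delta\le1/2$, then, for an absolute constant $c_1$,
\begin{align}
|F(s)|&\le c_1\Big(\frac{\delta}{\Re s}+\frac{\delta^2}{(\Re s)^3}\Big)&&(\Re s>0,\ |s|\le6),\label{Fsmall}\\
\Re F(s)&\ge-c_1\frac{\delta^2}{(\Re s)^3}&&(\Re s>0).\label{Fpassive}
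\end{align}
\end{lemma}

\begin{proof}
{\it Step 1: the imaginary axis.} We start from the forbidden cuts described in \cite{RinKL}. By (\ref{NoRoot}),
\begin{align}
\label{Cut}
G(j\omega)\ne-j\cot\theta\qquad(0<\theta\le\omega,\ \theta<\pi).
\end{align}
Thus $\Re G(j\omega)$ has a constant nonzero sign for $\omega\ge\pi$.

Suppose that this sign is positive. Then $L=(G+1)/(G-1)$ is finite at infinity and satisfies $|L(j\omega)|>1$ for large $\omega$. For some $\omega_0\ge\pi$, a branch $h$ of $\frac12\log L$ is therefore analytic and bounded on $|s|\ge\omega_0$, with $|h'|\le1/2$. For a large integer $n$, the map $s\mapsto h(s)+j\pi n$ is a contraction of the half-plane $\Im s\ge\omega_0$ into itself. Its fixed point $s=\sigma+j\omega$ satisfies $e^{2s}=L(s)$, that is, $T(s)(1-e^{-2s})=1$. Moreover,
\[
\sigma=\Re h(s)\ge\Re h(j\omega)-|\sigma|/2>-|\sigma|/2,
\]
so $\sigma>0$. This contradicts (\ref{NoRoot}). Hence $\Re G(j\omega)<0$ for $\omega\ge\pi$. Letting $\omega\to\infty$ gives $D_{c2}\le1/2$.

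{\it Step 2: a function that omits the negative axis.} For $0\le\alpha\le1/3$, let
\[
\Phi_\alpha(s)=1+\alpha s^2-sG(s).
\]
We have $\Phi_\alpha(0)=1$, and Step 1 gives $\Im\Phi_\alpha(j\omega)>0$ for $\omega\ge\pi$. If $\Phi_\alpha(j\omega)\in(-\infty,0]$ for some $0<\omega<\pi$, then $j\omega G(j\omega)$ is real and at least $1-\omega^2/3\ge\omega\cot\omega$. It then equals $\omega\cot\theta$ for some $\theta\in(0,\omega]$, contrary to (\ref{Cut}). By conjugate symmetry, $\Phi_\alpha$ omits $(-\infty,0]$ on the whole imaginary axis.

Let $\alpha>0$, so that $\Phi_\alpha(s)\sim\alpha s^2$ at infinity. The argument of $\Phi_\alpha(j\omega)$ changes by $-2\pi$ as $\omega$ decreases from $+\infty$ to $-\infty$. This cancels the change $2\pi$ along a large right semicircle. Hence $\Phi_\alpha$ has no zero in $\Re s\ge0$. By Hurwitz's theorem, neither does $\Phi_0$.

For each $\alpha\in[0,1/3]$, the continuous argument of $\Phi_\alpha$ that vanishes at $0$ is therefore harmonic. It is bounded because $\Phi_\alpha$ is rational. The maximum principle gives
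\[
|\arg\Phi_\alpha(s)|<\pi\qquad(\Re s\ge0).
\]

{\it Step 3: low frequencies.} Using the principal square root, put $N(s)=\sqrt{3\Phi_{1/3}(s)}-s$. Since $3\Phi_{1/3}(s)=s^2+O(|s|)$ at infinity, $N$ is bounded on $\Re s\ge0$. Its real part is positive on the imaginary axis, and hence throughout the half-plane. From $3\Phi_{1/3}=s^2+3sF$ and $G(p)=1$ we obtain
\begin{align}
\label{FN}
F=\frac23N+\frac{N^2}{3s},\qquad N(p)=\sqrt{p^2+3\delta}-p .
\end{align}
Positivity of $N(p)$ gives $\delta>0$, which is the bound of \cite{MidM}. Also, $N(p)\le3\delta/(2p)$. The Schwarz--Pick inequality
$\big|\frac{N(s)-N(p)}{N(s)+N(p)}\big|\le\big|\frac{s-p}{s+p}\big|$
yields
\[
|N(s)|\le N(p)\frac{(|s+p|+|s-p|)^2}{4p\Re s}\le\frac{3\delta}{2p^2}\,\frac{|s|^2+p^2}{\Re s}.
\]
For $\delta\le1/2$ and $|s|\le6$, this is at most $222\,\delta/\Re s$. Together with (\ref{FN}) and $\Re N>0$, it proves (\ref{Fsmall}), and it proves (\ref{Fpassive}) for $|s|\le6$.

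{\it Step 4: high frequencies.} We show that $\Re F(s)\ge0$ for $|s|\ge6$. By symmetry and continuity, it suffices to consider $\vartheta=\arg s\in(0,\pi/2)$. The function $\arg\Phi_0$ vanishes on the positive real axis. It takes values in $(-\pi,\pi)$ on $j(0,\pi)$ and in $(0,\pi)$ on $j(\pi,\infty)$. On these three parts of the boundary of the quadrant, the bounded harmonic function $\arg(1+\pi^2/s^2)$ has the values $0,-\pi,0$, and $2\vartheta$ has the values $0,\pi,\pi$. The maximum principle for bounded harmonic functions gives
\[
\arg(1+\pi^2/s^2)-\vartheta\ \le\ \arg\Phi_0(s)-\vartheta\ \le\ \vartheta .
\]
The middle term is an argument of $F=\Phi_0/s$. The left term lies in $(-3\pi/2,0)$ and is an argument of $s^{-1}+\pi^2s^{-3}$. Since $\cos3\vartheta\ge-3\cos\vartheta$,
\[
\Re(s^{-1}+\pi^2s^{-3})\ge|s|^{-1}(1-3\pi^2|s|^{-2})\cos\vartheta>0 .
\]
So the left term exceeds $-\pi/2$, and $\Re F(s)>0$.
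\end{proof}

We next define the destabilizing delay. Let
\[
k(\xi)=1+\tfrac12\sin2\xi-\tfrac1{16}\cos^4\xi ,
\]
so that $0<k\le3/2$ and $|k'|\le5/4$. This coefficient is obtained by prescribing a solution, in the manner of von Neumann and Wigner \cite{NeuW}. Direct differentiation shows that
\begin{align}
\label{Hill}
\zeta''+k\zeta=0\qquad\mbox{for}\qquad\zeta(\xi)=\exp\Big(\frac\xi8+\frac{\sin2\xi}{16}\Big)\cos\xi .
\end{align}
The Floquet multipliers of this equation over the period $2\pi$ have product one, so they are $e^{\pm\pi/4}$.

For $\Omega>0$, define $\tau_\Omega$ as the transport delay given by
\begin{align}
\label{Delay}
\int_{t-\tau_\Omega(t)}^tm(\Omega t')\,dt'=2,\qquad m(\xi)=1+\frac{\Omega^2}3k(\xi).
\end{align}
It is smooth and periodic, with values in $(0,2)$. Differentiating (\ref{Delay}) gives
\[
|\dot\tau_\Omega|=\frac{|m(\Omega t-\Omega\tau_\Omega)-m(\Omega t)|}{m(\Omega t-\Omega\tau_\Omega)}\le2\Omega\cdot\frac{\Omega^2}3\cdot\frac54<\Omega^3 .
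\]

\begin{lemma}
\label{Lem.Res}
There is an absolute constant $\epsilon_0\in(0,1/2]$ with the following property. Under the hypotheses of Lemma \ref{Lem.Interp} with $\bar\tau=2$, if $\Omega\le\epsilon_0$ and $\delta\le\epsilon_0\Omega^2$, then (\ref{CL}) with $\tau=\tau_\Omega$ has a solution with $u$ continuous and $x$ unbounded.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the closed disc $|\lambda-1/8|\le1/16$. All limits below are taken as $\max\{\Omega,\delta/\Omega^2\}\to0$. They are uniform in $\lambda\in\mathcal U$, in the plant and in the controller, because $F$ enters the estimates only through (\ref{Fsmall}) and (\ref{Fpassive}). Inequalities are asserted once $\max\{\Omega,\delta/\Omega^2\}$ is below an absolute constant.

{\it Step 1: Floquet signals.} Let $\mathcal H$ be the Hilbert space of complex $2\pi$-periodic square-integrable functions, with orthonormal basis $f_n(\xi)=e^{jn\xi}$. Norms in this proof are those of $\mathcal H$. For $\lambda\in\mathcal U$, let $f\in\mathcal H$ represent the signal $e^{\lambda\Omega t}f(\Omega t)$. Then $d/dt$ is represented by $\Omega\partial$, where $\partial=\lambda+d/d\xi$ and $\partial f_n=(\lambda+jn)f_n$. Functions of $\partial$ are defined diagonally in this basis.

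A change of time makes a transport delay constant \cite{BruM,OttMR}. Let $\bar m$ be the mean of $m$, and put
\[
\chi(\xi)=\frac1{\bar m}\int_0^\xi m,\qquad (Vf)(\xi)=e^{\lambda(\chi(\xi)-\xi)}f(\chi(\xi)),\qquad E=m^{-1}\partial .
\]
The operator $V$ is invertible, and $\|V^{\pm1}\|\to1$. We have $E=V(\partial/\bar m)V^{-1}$, so $E$ has the eigenvectors $Vf_n$ and the eigenvalues $\beta_n=(\lambda+jn)/\bar m$. Functions of $E$ are defined by this similarity. By (\ref{Delay}), the operator $D$ that represents the delay satisfies
\begin{align}
\label{Dconj}
(V^{-1}DVf)(\xi)=e^{-2\Omega\lambda/\bar m}f(\xi-2\Omega/\bar m).
\end{align}
Thus $D=e^{-2\Omega E}$, and $I-D$ is invertible.

For $u=(I-D)^{-1}w$, the loop equation $u=T(\Omega\partial)w$ is equivalent to $\coth(\Omega E)w=G(\Omega\partial)w$. Put $Y(s)=\coth s-1/s$. Since $E^{-1}=\partial^{-1}m$, the equation becomes
\begin{align}
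\label{Floq}
(\mathcal A+\partial^{-1}k)w=0,\qquad\mathcal A=\frac3\Omega\big(Y(\Omega E)+F(\Omega\partial)\big).
\end{align}
Here $k$ acts by multiplication. The operators $V^{\pm1}$ are entire in $\lambda$. The diagonal entries $Y(\Omega\beta_n)$ and $F(\Omega(\lambda+jn))$ are analytic on $\Re\lambda>0$ and locally bounded there, uniformly in $n$. So $\mathcal A$ is a bounded operator that depends analytically on $\lambda$.

{\it Step 2: $\mathcal A$ has a uniformly bounded inverse.} For smooth periodic $z$, integration by parts gives
\[
\Re\langle Ez,z\rangle=\frac1{2\pi}\int_0^{2\pi}\Big(\frac{\Re\lambda}m+\frac{m'}{2m^2}\Big)|z|^2d\xi\ge\frac1{32}\|z\|^2 .
\]
Let $f=\sum a_nVf_n$ be a finite sum, and let $z_l=(\Omega E-j\pi l)^{-1}f$ for integers $l\ne0$. The partial fraction expansion of $\coth$ gives $Y(\Omega E)f=\sum_{l\ge1}(z_l+z_{-l})$. Also, $\Re\langle z_l,f\rangle=\Omega\Re\langle Ez_l,z_l\rangle$.

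Every real number is within $\pi$ of a nonzero multiple of $\pi$, and $0<\Omega\Re\beta_n\le1$. Therefore
\[
\sum_{l\ne0}\|z_l\|^2\ge\|V^{-1}\|^{-2}\sum_n\sum_{l\ne0}\frac{|a_n|^2}{|\Omega\beta_n-j\pi l|^2}
\ge\frac{\|f\|^2}{(1+\pi^2)\|V\|^2\|V^{-1}\|^2}\ge\frac{\|f\|^2}{12}.
\]
It follows that $\frac3\Omega\Re\langle Y(\Omega E)f,f\rangle\ge\|f\|^2/128$. By density, this holds for all $f\in\mathcal H$. With (\ref{Fpassive}), we get
\[
\Re\langle\mathcal Af,f\rangle\ge\Big(\frac1{128}-3\cdot16^3c_1\frac{\delta^2}{\Omega^4}\Big)\|f\|^2\ge\frac{\|f\|^2}{256}.
\]
Hence $\mathcal A$ is invertible and $\|\mathcal A^{-1}\|\le256$.

{\it Step 3: passage to the limit.} For an absolute constant $c_2$,
\[
|Y(s)-s/3|\le c_2|s|^3/\Re s\qquad(0<\Re s\le1).
\]
This follows from the Taylor series when $|s|\le1$, and from $|\coth s|\le1+1/\Re s$ otherwise. Fix $n$. The eigenvalues of $\Omega E$ have real part at least $\Omega/32$, so
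\[
\Big\|\frac3\Omega Y(\Omega E)f_n-Ef_n\Big\|\le96\,c_2\,\Omega\,\|V\|\,\|V^{-1}\|\,\|E^3f_n\| .
\]
Since $m\to1$ with all its derivatives, $\|E^3f_n\|$ stays bounded and $Ef_n\to\partial f_n$. By (\ref{Fsmall}), $\Omega^{-1}F(\Omega(\lambda+jn))\to0$. Thus $(\mathcal A-\partial)f_n\to0$, and Step 2 gives
\[
(\mathcal A^{-1}-\partial^{-1})f_n=(\lambda+jn)^{-1}\mathcal A^{-1}(\partial-\mathcal A)f_n\to0 .
\]
The operators $\mathcal A^{-1}-\partial^{-1}$ are uniformly bounded, and $\partial^{-1}$ has norm at most $1/n_0$ on the closed span of $\{f_n:|n|>n_0\}$. Splitting off this span and then letting $n_0\to\infty$ shows that $\|(\mathcal A^{-1}-\partial^{-1})\partial^{-1}\|\to0$. Consequently,
\begin{align}
\label{Conv}
\mathcal K(\lambda):=I+\mathcal A^{-1}\partial^{-1}k\ \longrightarrow\ \mathcal K_0(\lambda):=I+\partial^{-2}k
\end{align}
in operator norm, uniformly on $\mathcal U$.

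{\it Step 4: the resonance persists.} We use a simple case of the operator Rouch\'e principle \cite{GohS}. The operator $\mathcal K_0(\lambda)$ is the identity plus a compact operator. Its kernel consists of those $f$ for which $e^{\lambda\xi}f(\xi)$ solves the differential equation in (\ref{Hill}). Within $\mathcal U$, it is therefore singular only at the center $1/8$, where it annihilates a unit vector $f_*$. Let $c_3$ be the maximum of $\|\mathcal K_0^{-1}\|$ on the boundary circle. This is an absolute constant.

By (\ref{Conv}), we can choose $\epsilon_0$ so that $\|\mathcal K-\mathcal K_0\|\le1/(3c_3)$ on $\mathcal U$. Then $\|\mathcal K^{-1}\|\le3c_3/2$ on the boundary circle. If $\mathcal K$ were invertible throughout $\mathcal U$, the maximum principle would give the same bound at the center, and hence
\[
1\le\tfrac32c_3\|\mathcal K(1/8)f_*\|\le\tfrac12 .
\]
So $\mathcal K(\lambda)$ is singular for some $\lambda\in\mathcal U$. It is the identity plus a compact operator, and therefore (\ref{Floq}) has a solution $w\ne0$.

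{\it Step 5: the growing solution.} Put $u=(I-D)^{-1}w$ and $x=(\Omega\partial-A_{cl})^{-1}B_{cl}w$. Then $x$ is absolutely continuous, and $x\ne0$ because $B_{cl}\ne0$. The loop equation reads
\[
(1-D_{c2})u+D_{c2}Du=C_{cl}x .
\]
Since $D_{c2}\le1/2$, we have $|D_{c2}/(1-D_{c2})|\le1$. By (\ref{Dconj}), the powers of $D$ decay geometrically, both on $\mathcal H$ and in the supremum norm. The Neumann series therefore shows that $u$ is continuous. The signals represented by $x,u,w$ solve (\ref{CL}). As $\Re\lambda\ge1/16$, the real or the imaginary part of the state is unbounded.
\end{proof}

\noindent{\it Proof of Theorem \ref{Thm.Upper}:}
Normalize $\bar\tau=2$, and take $c=2\epsilon_0^3$, $\Omega=\epsilon_0\min\{r,1\}^{1/3}$ and $\tau_\circ=\tau_\Omega$. Then $|\dot\tau_\circ|\le\Omega^3\le r$. The hypothesis on $p\bar\tau$ says that $\delta\le\epsilon_0\Omega^2$. By Lemma \ref{Lem.Res}, a loop that is stable for all constant delays in $[0,2]$ is unstable for $\tau_\circ$.
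\hfill{\it Q.E.D.}

\subsection{A Controller That Attains the Exponent}

\begin{theorem}
\label{Thm.Lower}
Let Assumption \ref{Ass2} hold. Suppose that either
\begin{description}
\item[(a)] $0<r\le3^{-3/2}$ and $p\bar\tau\le2-3r^{2/3}$, or
\item[(b)] $r\ge0$ and $p\bar\tau<1$.
\end{description}
Then a controller (\ref{Ctrl}) of order at most $n_p+2$ makes the loop stable for every $\tau\in\mathcal T_{\bar\tau,r}$, with an $\mathcal L_2$ gain from $d$ to $e$ that is bounded uniformly in $\tau$. With time scaled so that $p=1$, the controller is constructed as follows, for any sufficiently small $\eta>0$.
\begin{description}
\item[Step 1] In case (a), put $b=r^{1/3}$ and
\begin{gather*}
g=1+\frac r3+\frac{5b^2}{8(1+2b)},\qquad M(s)=\Big(1-\frac r3\Big)s+g-\frac{5b^2}8\,\frac s{s+2b},\\
T(s)=\frac{(1+2\eta)M(s)}{2(\eta s^2+s+\eta)} .
\end{gather*}
In case (b), put $T(s)=(1+\eta)/(s+\eta)$.
\item[Step 2] Put $K(s)=(s-1)T(s)/(1-T(s))$, cancelling the factor $s-1$.
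\item[Step 3] Choose $v$ with $v^TA_p=v^T$ and $v^TB_{p2}=1$, and choose $L_o$ with $A_p-L_oC_{p2}$ Hurwitz. The controller is
\[
\dot{\hat x}=A_p\hat x+B_{p2}(u-w)+L_o(y-C_{p2}\hat x),\qquad u=-K(s)\,v^T\hat x .
\]
\end{description}
\end{theorem}

\begin{proof}
{\it The nominal loop.} In both cases $T=n_T/d_T$ is strictly proper, $d_T$ is a Hurwitz polynomial of degree at most three, and $T(1)=1$. Write $d_T-n_T=(s-1)d_K$. Then $K=n_T/d_K$ is proper, and we realize it with characteristic polynomial proportional to $d_K$.

Use as coordinates the estimation error, then $v^T\hat x$ together with the state of $K$, and then a component of $\hat x$ in $\ker v^T$. In these coordinates $A_{cl}$ is block triangular. Its eigenvalues are those of $A_p-L_oC_{p2}$, the roots of $(s-1)d_K+n_T=d_T$, and the stable eigenvalues of $A_p$. Thus $A_{cl}$ is Hurwitz. The signal $w$ does not excite the estimation error, so the transfer function from $w$ to $u$ is $K/(s-1+K)=T$.

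It now suffices to bound $\|w\|$ by a constant times the sum of $\|d\|$ and the size of the initial data, uniformly in $\tau$. Such a bound gives $x,\dot x\in L_2$, hence $x(t)\to0$, and it gives the gain bound.

{\it Case (b).} This is the small-gain argument of \cite{KaoL}. Apart from a bounded term on $[0,\bar\tau]$ due to the initial data, $|w(t)|$ is at most the integral of $|\dot u|$ over $[\max\{0,t-\bar\tau\},t]$. So the gain from $\dot u$ to $w$ is at most $\bar\tau$ on every interval $[0,t]$. The gain from $w$ to $\dot u$ is $\|sT\|_\infty=1+\eta$, and $d$ has no direct feedthrough to $u$. The bound follows once $(1+\eta)\bar\tau<1$.

{\it Case (a): two IQCs.} Here $b^2\le1/3$ and $r<1/5$. The substitution $t'=t-\tau(t)$ gives $\|\mathcal D_\tau\|\le(1-r)^{-1/2}\le6/5$. Let $u\in H^1_0$ and $w=\mathcal S_\tau u$. Then $w\in H_0^1$ and $\dot u-\dot w=(1-\dot\tau)\mathcal D_\tau\dot u$. The same substitution gives
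\begin{align}
\label{IQC1}
\|\dot u-\dot w\|^2\le(1+r)\|\dot u\|^2 .
\end{align}
The second constraint comes from a swapping identity of the kind used in \cite{KaoR}. Let $W=1/(s+2b)$ and $z=Wu$. Differentiation gives $(d/dt+2b)\mathcal S_\tau z=w+\dot\tau\mathcal D_\tau\dot z$, so that $Ww=\mathcal S_\tau z-W(\dot\tau\mathcal D_\tau\dot z)$. Since $\|\mathcal S_\tau z\|\le\bar\tau\|\dot z\|$ and $\dot z=W\dot u$,
\begin{align}
\label{IQC2}
\|Ww\|\le\Big(\bar\tau+\frac r{2b}\cdot\frac65\Big)\|W\dot u\|\le2\ell\,\|W\dot u\|,\qquad\ell=1-\frac65b^2 .
\end{align}
On $H^1_0\times H^1_0$, define the bounded quadratic form
\[
q(u,w)=(1+r)\|\dot u\|^2-\|\dot u-\dot w\|^2+r\big(4\ell^2\|W\dot u\|^2-\|Ww\|^2\big).
\]
It is concave in $w$. It is nonnegative at $w=0$ and, by (\ref{IQC1}) and (\ref{IQC2}), at $w=\mathcal S_\tau u$. Hence
\begin{align}
\label{qpos}
q(u,\theta\mathcal S_\tau u)\ge0\qquad(0\le\theta\le1).
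\end{align}

{\it Case (a): the frequency inequality.} By Parseval's theorem, $q(Tw,w)=\frac1{2\pi}\int\Theta_T(\omega)|\hat w(j\omega)|^2d\omega$, where, with $T$ evaluated at $j\omega$,
\[
\Theta_T(\omega)=\omega^2\big(r|T|^2+2\Re T-1\big)+r\,\frac{4\ell^2\omega^2|T|^2-1}{\omega^2+4b^2}.
\]
First consider $T_0=M/(2s)$ and $\omega>0$. We have $0\le\Re M(j\omega)\le g$ and
\[
2\Re T_0(j\omega)=\frac{\Im M(j\omega)}\omega=1-\frac r3-\frac{5r}{4(\omega^2+4b^2)}\in[0,1].
\]
Therefore $4\omega^2|T_0|^2=|M|^2\le g^2+\omega^2$. Substituting gives
\begin{align}
\label{Theta0}
\Theta_{T_0}(\omega)\le-\frac r{12}\omega^2-r\,\frac{(\frac54-\frac14g^2-\ell^2)\,\omega^2+1-g^2(b^2+\ell^2)}{\omega^2+4b^2}.
\end{align}

Both coefficients in the last numerator are positive. Indeed, $b<3/5$ implies $\frac13+\frac b4\le\frac5{4(1+2b)}$. This gives $g\le1+\frac58b^2-\frac14b^4$, and so $g^2\le1+\frac54b^2$. Using $b^2\le1/3$, we find
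\begin{align*}
g^2(b^2+\ell^2)&\le\Big(1+\frac54b^2\Big)\Big(1-\frac75b^2+\frac{36}{25}b^4\Big)\\
&=1-\frac3{20}b^2-\frac{31}{100}b^4+\frac95b^6\le1-\frac{b^2}{20}.
\end{align*}
In particular $\ell^2<g^{-2}$. Since $1\le g^2\le4$, also $\frac14g^2+\ell^2<\frac14g^2+g^{-2}\le\frac54$.

To pass from $T_0$ to $T$, note that $|T|\le(1+2\eta)|T_0|$ on the imaginary axis. Replace both $|T|$ and $\Re T$ in $\Theta_T/(1+\omega^2)$ by $(1+2\eta)|T_0|$. The result is a majorant that extends continuously to $(\eta,\omega)\in[0,1]\times[0,\infty]$. Its values at $(0,0)$ and $(0,\infty)$ are
\[
\frac r{4b^2}\big(g^2(b^2+\ell^2)-1\big)<0,\qquad\frac r4\Big(1-\frac r3\Big)^2-\frac r3<0 .
\]
So, for small $\eta$, $\Theta_T/(1+\omega^2)$ is uniformly negative on fixed neighborhoods of $\omega=0$ and $\omega=\infty$. On the remaining compact interval, $T\to T_0$ uniformly as $\eta\to0$, and (\ref{Theta0}) applies. For small $\eta$ there is thus an $\epsilon>0$ with
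\begin{align}
\label{qneg}
q(Tw,w)\le-\epsilon\|w\|_1^2\qquad(w\in H^1_0).
\end{align}

{\it Case (a): stability.} We follow the homotopy argument of \cite{MegR}. Below, $C$ denotes constants that do not depend on $\tau$ or on $\theta\in[0,1]$. Let $u\in H^1_0$, $w=\theta\mathcal S_\tau u$ and $f=u-Tw$. By (\ref{qpos}) and (\ref{qneg}),
\[
0\le q(Tw+f,w)\le-\epsilon\|w\|_1^2+C\|f\|_1(\|w\|_1+\|f\|_1).
\]
Hence $\|w\|_1\le C\|f\|_1$ and $\|u\|_1\le C\|f\|_1$.

Now let $u\in L_2$ and $f=u-\theta T\mathcal S_\tau u$. Since $T$ maps $L_2$ boundedly into $H^1_0$, the function $u-f$ lies in $H_0^1$. It satisfies $(I-\theta T\mathcal S_\tau)(u-f)=\theta T\mathcal S_\tau f$. The preceding estimate gives $\|u-f\|_1\le C\|f\|$, and so $\|u\|\le C\|f\|$. By the method of continuity in $\theta$, the operator $I-T\mathcal S_\tau$ is invertible on $L_2$, and its inverse has norm at most $C$.

We also have $|(T\mathcal S_\tau u)(t)|\le C\|u\|_{L_2[0,t]}$. By Gronwall's inequality, the equation $u=T\mathcal S_\tau u+f$ has at most one solution on each interval $[0,t]$. So the inverse is causal, and for $f\in L_2$ every locally square-integrable solution lies in $L_2$. The closed loop has exactly this form, with $f\in L_2$ collecting the responses to $d$, to the initial state and to the initial input history. This gives the required bound on $\|w\|$.
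\end{proof}

\begin{corollary}
\label{Cor.Law}
Under Assumption \ref{Ass2}, for every $r\ge0$,
\[
c\min\{r,1\}^{2/3}\ \le\ 2-p\,\tau^*(r)\ \le\ \min\{3r^{2/3},1\}.
\]
\end{corollary}

\begin{proof}
For $r>0$, combine Theorems \ref{Thm.Upper} and \ref{Thm.Lower}. For $r=0$, Lemma \ref{Lem.Rigid} gives $p\tau^*(0)\le2$, and monotonicity in $r$ gives the reverse inequality.
\end{proof}

\begin{remark}
The controller of Theorem \ref{Thm.Lower} uses the delay loop only in its observer. For the plant $\dot x_p=px_p+u(t-\tau(t))$ with $y=x_p$, the memoryless law $u=-K(s)y$ produces the same $T$. Corollary \ref{Cor.Law} therefore also holds for the classical LTI delay margin of $1/(s-p)$.
\end{remark}

\section{Numerical Comparison}
\label{Sec.Ex}

We now compare these limits with the design conditions of \cite{Wu}, for plants that satisfy Assumption \ref{Ass2}. Those conditions use stable filters $z_i=\Psi_{11,i}u+\Psi_{12,i}w$ for which the delay satisfies the hard IQCs $\int_0^t(z_i^2-w^2)\ge0$. They ensure that there are $P>0$ and scalars $X_i>0$ such that the quadratic form
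\begin{align}
\label{Diss}
\frac d{dt}\big(x_e^TPx_e\big)+\sum_iX_i^{-1}(z_i^2-w^2)+\gamma^{-1}|e|^2-\gamma|d|^2
\end{align}
in $(x_e,w,d)$ is negative definite. Here $x_e$ consists of the closed-loop and filter states.

The numerical study in \cite{Wu} takes $z_i=\phi_i(s)u$ with one or both of two fixed filters. Negativity of (\ref{Diss}) makes $A_{cl}$ Hurwitz, so that $T(p)=1$ as in Lemma \ref{Lem.Interp}. It also gives $\sum_iX_i^{-1}(|\phi_iT|^2-1)<0$ on the imaginary axis. By the maximum principle at $s=p$, some $i$ has $|\phi_i(p)|\le1$. With $\mu=p\bar\tau$, the filters chosen in \cite{Wu} satisfy, at every rate for which they are used,
\[
\phi_1(p)\ge\frac{2(\mu^2+\mu)}{\mu^2+2\mu+2},\qquad
\phi_2(p)\ge\frac{2(\mu^2+\sqrt{12.5}\,\mu)}{\mu^2+(6.5+2\sqrt{50})^{1/2}\mu+\sqrt{50}} .
\]
The first bound exceeds one for $\mu>\sqrt2$, and the second does so for $\mu\ge1.69$. These multipliers therefore cannot certify $p\bar\tau\ge1.69$, however slowly the delay varies. A different multiplier of the same triangular form reaches the optimal order.

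\begin{corollary}
\label{Cor.IQC}
In case (a) of Theorem \ref{Thm.Lower}, there is $\beta>0$ such that $z_1=\beta(u-Tw)$ defines a hard IQC for all $\tau\in\mathcal T_{\bar\tau,r}$. With this multiplier and the controller of that theorem, (\ref{Diss}) can be made negative definite for every sufficiently large $\gamma$.
\end{corollary}

\begin{proof}
If $w=\mathcal S_\tau u$, then $w=\mathcal S_\tau(I-T\mathcal S_\tau)^{-1}(u-Tw)$. This operator is causal and bounded uniformly in $\tau$, and we let $\beta$ be a bound for its norm. The extended nominal loop is stable, and its transfer function from $w$ to $z_1$ is zero. Its transfer matrix from $(w,\gamma^{1/2}d)$ to $(z_1,\gamma^{-1/2}e)$ therefore has $\mathcal H_\infty$ norm $O(\gamma^{-1/2})$. For large $\gamma$, the strict bounded real lemma gives $P>0$ with $X_1=1$.
\end{proof}

Table \ref{Tab.Margin} evaluates the two bounds. No valid multiplier can go beyond the bound of Theorem \ref{Thm.Upper}.

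\begin{table}[htb]
\centering
\caption{Certifiable values of $p\bar\tau$ under Assumption \ref{Ass2}}
\label{Tab.Margin}
\begin{tabular}{l|cccc}\hline\hline
Delay derivative bound $r$&$10^{-6}$&$0.001$&$0.008$&$0.027$\\ \hline
Multipliers used in \cite{Wu}&$<1.69$&$<1.69$&$<1.69$&$<1.69$\\
Multiplier of Corollary \ref{Cor.IQC}&$1.9997$&$1.97$&$1.88$&$1.73$\\ \hline\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{Sec.Con}

For single-input plants with a real unstable pole $p$, delay variation at a small rate $r$ lowers the limit $2/p$ on the exact-memory delay margin by at least a constant multiple of $r^{2/3}/p$. For stabilizable and detectable LTI plants with no other unstable mode, a loss of this order is achieved by an observer and a second-order compensator, and it can be certified by a single IQC.

The constant $c$ has not been computed, and we have not shown that $(2-p\tau^*(r))/r^{2/3}$ converges as $r\to0$. The upper bound does not cover plants with several inputs or with only complex unstable poles. Nor does it cover controllers with further copies of the delay or with gains scheduled on $\tau(t)$. In particular, it remains open whether additional delay loops can change the exponent.

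\begin{thebibliography}{99}

\bibitem{BruM}
H. Brunner and S. Maset, ``Time transformations for delay differential equations,'' \emph{Discrete Contin. Dyn. Syst.}, vol. 25, no. 3, pp. 751--775, 2009.

\bibitem{GohS}
I. C. Gohberg and E. I. Sigal, ``An operator generalization of the logarithmic residue theorem and the theorem of Rouch\'e,'' \emph{Math. USSR-Sb.}, vol. 13, 1971.

\bibitem{JuZ}
P. Ju and H. Zhang, ``Further results on the achievable delay margin using LTI control,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.

\bibitem{KaoL}
C.-Y. Kao and B. Lincoln, ``Simple stability criteria for systems with time-varying delays,'' \emph{Automatica}, vol. 40, 2004.

\bibitem{KaoR}
C.-Y. Kao and A. Rantzer, ``Stability analysis of systems with uncertain time-varying delays,'' \emph{Automatica}, vol. 43, no. 6, pp. 959--970, 2007.

\bibitem{Lou}
J. Louisell, ``Delay differential systems with time-varying delay: New directions for stability theory,'' \emph{Kybernetika}, vol. 37, 2001.

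\bibitem{MegR}
A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 6, pp. 819--830, 1997.

\bibitem{MidM}
R. H. Middleton and D. E. Miller, ``On the achievable delay margin using LTI control for unstable plants,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 7, pp. 1194--1207, 2007.

\bibitem{MilD}
D. E. Miller and D. E. Davison, ``Stabilization in the presence of an uncertain arbitrarily large delay,'' \emph{IEEE Trans. Autom. Control}, vol. 50, 2005.

\bibitem{NeuW}
J. von Neumann and E. Wigner, ``\"Uber merkw\"urdige diskrete Eigenwerte,'' \emph{Phys. Z.}, vol. 30, 1929.

\bibitem{OttMR}
A. Otto, D. M\"uller, and G. Radons, ``Universal dichotomy for dynamical systems with variable delay,'' \emph{Phys. Rev. Lett.}, vol. 118, 044104, 2017.

\bibitem{PfiS}
H. Pfifer and P. Seiler, ``An overview of integral quadratic constraints for delayed nonlinear and parameter-varying systems,'' arXiv:1504.02502, 2015.

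\bibitem{QiZC}
T. Qi, J. Zhu, and J. Chen, ``Fundamental limits on uncertain delays: When is a delay system stabilizable by LTI controllers?'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 3, pp. 1314--1328, 2017.

\bibitem{RinKL}
A. Ringh, J. Karlsson, and A. Lindquist, ``An analytic interpolation approach to stability margins with emphasis on time delay,'' arXiv:1912.08734, 2019.

\bibitem{TalTSP}
A. Talitckii, E. S. Tognetti, P. Seiler, and M. M. Peet, ``A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization,'' arXiv:2610.37354, 2026.

\bibitem{Wu}
F. Wu, ``IQC-based output-feedback control of LPV systems with time-varying input delays,'' arXiv:2603.07453, 2026.

\bibitem{YuaW}
C. Yuan and F. Wu, ``Exact-memory and memoryless control of linear systems with time-varying input delay using dynamic IQCs,'' \emph{Automatica}, vol. 77, 2017.

\end{thebibliography}

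\end{document}
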